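\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}
\title[Subjective equilibria in linear quadratic games]{Subjective Equilibria in Linear Quadratic Games: Existence, Characterization, and the Gain from Deviating}
\author{Claude}
\date{Autonomous unpublished manuscript}

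\begin{abstract}
We study subjective equilibria under beliefs of exogenous uncertainty (SEBEU) in linear quadratic dynamic games. Arslan and Y\"uksel constructed an SEBEU when certain linear equations have exactly one solution from every initial state and, over an infinite horizon, the resulting process has bounded second moments. We prove existence under two weaker conditions, for finite and discounted infinite horizons. When the discount factors are positive and the observation noise has a density, these conditions are also necessary for a square-summable SEBEU, and we parametrize all such equilibria. We then consider populations with finitely many types, independent sub-Gaussian primitives, nondegenerate Gaussian observation noise, and stable environment dynamics. At the SEBEU we construct, a player of small weight $\alpha$ gains $O(\alpha^2)$ by deviating. This rate is optimal. With slightly heavier tails, the gain can be infinite however many players there are.
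\end{abstract}
\maketitle

\section{Introduction}

This paper concerns a discrete-time stochastic game in which each player steers a private linear system at a quadratic cost. The players interact through environment variables, such as prices, which are the noisy outputs of a linear system fed by all states and decisions. Each player sees his own states and the past environment variables, and he optimizes as if the environment variables were exogenous. If the distribution he attributes to them is the one that play generates, the strategies form a \textit{subjective equilibrium under beliefs of exogenous uncertainty (SEBEU)}.

Arslan and Y\"uksel introduced this notion in \cite{AY1} for compact metric models and treated the linear quadratic case in \cite{AY2}. Their main results \cite[Theorems 3.1.2 and 3.2.3]{AY2} give an SEBEU in pure strategies, provided that the equations for the expected environment variables have a unique solution from every initial time and state. The infinite-horizon result also assumes that these solutions are bounded, that the environment dynamics are stable, and that the constructed process has bounded second moments. The hypotheses are justified there by weak coupling. Whether an SEBEU is an approximate Nash equilibrium of a large finite game is left open.

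The consistency condition of an SEBEU is a linear rational expectations equation. For exogenous information, existence and uniqueness criteria for such equations are given in \cite{BK,Sims,AlS}, and the description of all solutions by forecast revisions is due to Broze, Gouri\'eroux and Szafarz \cite{BGS}. We use their idea, and our existence condition is analogous to that of Sims \cite{Sims}. Models with partial information are solved by linear filtering in \cite{PCL,LMM}. In our setting the information is endogenous, the filter is in general nonlinear and nonstationary, and optimality is required under a probability measure other than the true one.

For linear quadratic mean field games, Nash errors of order $N^{-1/2}$ are standard \cite{HCM}, and order $N^{-1}$ is obtained in \cite{HY}. The recent paper \cite{ZZY} proves existence, uniqueness, and an $N^{-1/2}$ error for exogenous Gaussian observations under a small-gain condition. These works use other information structures, so their rates are not directly comparable with ours. Here a deviator can manipulate the forecasts of the others, an effect studied for Gaussian games in \cite{Bab}. That observation noise can make a small player negligible is a known principle \cite{FLP}. We find that, with unbounded decisions, its validity depends on the tails of the hidden variables.

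{\bf Contributions.}
Theorem~\ref{thm:main} gives an SEBEU whenever the equations are solvable from the mean initial state and along the innovations of the state estimate. It needs neither uniqueness, nor stability, nor a moment bound on the constructed process. With positive discount factors and observation noise having a density, its conditions are necessary for a square-summable SEBEU, and it describes all of these. We express the infinite-horizon equations through one matrix pencil, and we verify the conditions for a class of passive price models with any coupling strength. Theorem~\ref{thm:nash} and Section~\ref{ss:ex1} address the open question of \cite{AY2}. The answer is negative under the hypotheses of that paper. It is positive, with the optimal rate $N^{-2}$, for finitely many types under Assumption~\ref{as:nash}, whose main requirements are independent sub-Gaussian primitives and Gaussian observation noise.

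{\bf Notation.} Intervals such as $[0,T)$ consist of integers. A prime denotes transposition, $|\cdot|$ the Euclidean or operator norm, $|x|_Q^2:=x'Qx$, $A^+$ the pseudoinverse, and $\|\cdot\|_p$ the $L^p$ norm. We write $\lesssim$ for an inequality up to a constant factor.

\section{Subjective equilibrium under beliefs of exogenous uncertainty}
\subsection{Model and definitions}

We use the model of \cite{AY2}. The decision makers are DM$^i$, $i\in[1,N]$, and the horizon is $T\in\mathbb{N}\cup\{\infty\}$. For $t\in[0,T)$,
\begin{align}
x_{t+1}^i&=A_t^ix_t^i+B_t^iu_t^i+C_t^iy_t+w_t^i,\label{eq:x}\\
x_{t+1}^0&=A_t^0x_t^0+\textstyle\sum_{i}(B_t^{1,i}u_t^i+B_t^{2,i}x_t^i)+w_t^0,\label{eq:x0}\\
y_t&=D_tx_t^0+\textstyle\sum_{i}(E_t^{1,i}u_t^i+E_t^{2,i}x_t^i)+\xi_t\in\mathbb{R}^{n_y}.\label{eq:y}
\end{align}
We call $\xi_t$ the observation noise. A pure strategy $s^i$ selects $u_t^i$ as a Borel function of $(x_k^i)_{k\le t}$, $(u_k^i)_{k<t}$ and $Y_{t-1}:=(y_k)_{k<t}$. The realized cost of DM$^i$ is
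\begin{equation}\label{eq:cost}
\cQ^i:=\sum_{t\in[0,T)}(\beta^i)^t\Big(|x_t^i|_{Q_t^i}^2+|u_t^i|_{R_t^i}^2+2y_t'(K_t^iu_t^i+L_t^ix_t^i)\Big)+(\beta^i)^T|x_T^i|_{Q_T^i}^2,
\end{equation}
where $Q_t^i,R_t^i\succ0$, $\beta^i\in[0,1]$, and the last term is absent if $T=\infty$. Its expectation under (\ref{eq:x})--(\ref{eq:y}) is the true cost $\bar J^i(s^i,s^{-i})$.

The \textit{primitives} are $X_0$, $W_t$ and $\xi_t$, where $X_t:=(x_t^i)_{i\in[0,N]}$ and $W_t:=(w_t^i)_{i\in[0,N]}$. The means of the disturbances are denoted by $\hat W_t$, $\hat w_t^i$, $\hat\xi_t$. The next assumption is in force throughout.

\begin{assum}
The primitives are mutually independent and square integrable. If $T=\infty$, the matrices do not depend on $t$, each $\beta^i<1$, each $(A^i,B^i)$ is stabilizable, and each of the sequences $(W_t)$, $(\xi_t)$ is iid.
\end{assum}

If $T=\infty$, fix any $\rho\in(0,1)$ with $\rho\ge\max_i\beta^i$. If $T<\infty$, let $\rho=1$. Let $\ell_k$ be the Hilbert space of sequences $(h_t)_{t\in[k,T)}$, of the dimension that the context requires, with $|h|_\rho^2:=\sum_t\rho^t|h_t|^2<\infty$.

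A belief is a distribution $\zeta$ for $y=(y_t)$. In the \textit{subjective model} of DM$^i$ with belief $\zeta$, the state follows (\ref{eq:x}), while $y$ has law $\zeta$ and is independent of $(x_0^i,w^i)$.

\begin{defn}
Let $\zeta_s$ be the law of $y$ under a joint pure strategy $s$. We call $s$ an \textit{SEBEU} if each $s^i$ minimizes $E[\cQ^i]$ in the subjective model with belief $\zeta_s$. It is \textit{square-summable} if $E[|y|_\rho^2]<\infty$.
\end{defn}

The equilibria in \cite{AY2} satisfy $\sup_tE[|y_t|^2]<\infty$, so they are square-summable.

\section{Linear quadratic systems}

We first describe the optimal responses and the information that they generate. The main theorem then follows for both horizons at once.

\subsection{Optimal responses and common information}

For $\gamma\in(0,1]$, call a matrix kernel $(\Theta_{t,s})$ \textit{$\gamma$-stable} if $|\Theta_{t,s}|\lesssim\gamma^{(s-t)/2}\vartheta^{|t-s|}$ for some $\vartheta<1$. By Young's convolution inequality and $(1+t)\le(1+s)(1+|t-s|)$, such a kernel is a bounded operator for each of the norms
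\begin{equation}\label{eq:norm}
\|z\|_{p,r}:=\Big(\sum_t\gamma^t(1+t)^{2r}\|z_t\|_p^2\Big)^{1/2},\qquad p\ge1,\ r\in\mathbb{R}.
\end{equation}
If $T<\infty$, every kernel is stable. If $\gamma<1$, the summation $z\mapsto(\sum_{s\le t}z_s)_t$ is $\gamma$-stable.

Consider one DM and omit the superscript $i$. Starting from $M_T=Q_T$, let
\begin{align*}
S_t&=R_t+\beta B_t'M_{t+1}B_t,& F_t&=-\beta S_t^{-1}B_t'M_{t+1}A_t,\\
\Phi_t&=A_t+B_tF_t,& M_t&=Q_t+F_t'R_tF_t+\beta\Phi_t'M_{t+1}\Phi_t.
\end{align*}
If $T=\infty$, take the constant solution for which $\sqrt\beta\,\Phi$ is stable. It exists because $(A,B)$ is stabilizable and $Q\succ0$. For $y,w\in\ell_0$, define
\begin{align}
n_t&=\beta\Phi_t'n_{t+1}+(K_tF_t+L_t)'y_t+\beta\Phi_t'M_{t+1}(C_ty_t+w_t),\label{eq:n}\\
\Gamma_t(y,w)&=-S_t^{-1}\big(K_t'y_t+\beta B_t'(M_{t+1}(C_ty_t+w_t)+n_{t+1})\big).\label{eq:Gamma}
\end{align}
Here $n_T=0$ if $T<\infty$, and $n_t$ is the series obtained by iterating (\ref{eq:n}) forward if $T=\infty$. Thus $n_t$ and $\Gamma_t$ are linear in $(y_s,w_s)_{s\ge t}$. Their kernels are $\rho$-stable, and also $\beta$-stable if $\beta>0$.

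The following is the optimal response of \cite{AY2}, extended to beliefs whose second moments may grow. It is proved in Appendix~\ref{ap:br}.

\begin{lem}\label{lem:br}
Let $E^\zeta[|y|_\rho^2]<\infty$. In the subjective model with belief $\zeta$, the strategy
\begin{equation}\label{eq:br}
u_t=F_tx_t+\Gamma_t(E^\zeta[y|Y_{t-1}],\hat w)
\end{equation}
is optimal. If $\beta>0$, every optimal strategy satisfies (\ref{eq:br}) almost surely in that model.
\end{lem}

This leads us to joint strategies of the form
\begin{equation}\label{eq:form}
u_t^i=F_t^ix_t^i+v_t^i,\qquad v_t=(v_t^i)_{i\in[1,N]}\text{ a Borel function of }Y_{t-1}.
\end{equation}
Substituting (\ref{eq:form}) into (\ref{eq:x})--(\ref{eq:y}) defines the matrices in
\begin{equation}\label{eq:vec}
y_t=\cD_tX_t+\cE_tv_t+\xi_t,\qquad X_{t+1}=\cA_tX_t+\cB_tv_t+\cC_ty_t+W_t,
\end{equation}
where $\cC_t$ stacks $0,C_t^1,\dots,C_t^N$. Introduce the strategy-independent system
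\[
\tilde y_t=\cD_t\tilde X_t+\xi_t-\hat\xi_t,\qquad\tilde X_{t+1}=\cA_t\tilde X_t+W_t-\hat W_t,\qquad\tilde X_0=X_0-E[X_0].
\]
Let $\tilde Y_{t-1}:=(\tilde y_k)_{k<t}$ and $\cF_t:=\sigma(\tilde Y_{t-1})$. Put $\Delta_0:=E[\cdot]$ and $\Delta_k:=E[\cdot|\cF_k]-E[\cdot|\cF_{k-1}]$ for $k\ge1$. The \textit{innovations}
\[
\varepsilon_{t+1}:=\Delta_{t+1}(\cA_t\tilde X_t+\cC_t\tilde y_t),\qquad\iota_t:=\Delta_{t+1}\tilde y_t
\]
are determined by the problem data. The next lemma is the classical absence of a dual effect in linear systems \cite{BT}.

\begin{lem}\label{lem:info}
Under (\ref{eq:form}), $\sigma(Y_{t-1})=\cF_t$. Conversely, any Borel functions $v_t(\tilde Y_{t-1})$ can be implemented in the form (\ref{eq:form}). If all $v_t$ are square integrable, then $\Delta_{t+1}X_{t+1}=\varepsilon_{t+1}$ and $\Delta_{t+1}y_t=\iota_t$.
\end{lem}

\begin{proof}
The difference $\bar X_t:=X_t-\tilde X_t$ satisfies $\bar X_0=E[X_0]$ and
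\begin{equation}\label{eq:rec}
y_t=\tilde y_t+\cD_t\bar X_t+\cE_tv_t+\hat\xi_t,\qquad\bar X_{t+1}=\cA_t\bar X_t+\cB_tv_t+\cC_ty_t+\hat W_t.
\end{equation}
These equations compute $Y_t$ from $\tilde Y_t$, and $\tilde Y_t$ from $Y_t$, recursively. This gives the first two claims. The last holds because $\bar X_t$ and $v_t$ are $\cF_t$-measurable and $W_t$ is independent of $\cF_{t+1}$.
\end{proof}

The variance of $\varepsilon_t$ may be unbounded, but only in directions that do not affect $y$. If $T=\infty$, let $\mathcal{O}$ be the observability matrix of $(\cD,\cA)$ and let $\Pi:=\mathcal{O}^+\mathcal{O}$. Then $\cD=\cD\Pi$ and $\Pi\cA=\Pi\cA\Pi$. If $T<\infty$, let $\Pi:=I$. Call a sequence of random vectors \textit{short} if each term is a linear combination of centered primitives, with the number and size of the coefficients bounded uniformly in $t$.

\begin{lem}\label{lem:short}
There is a short sequence $(e_t)$ such that $\big(\Pi(\cA_t\tilde X_t+\cC_t\tilde y_t),\tilde y_t\big)-e_t$ is a linear function of $\tilde Y_{t-1}$. All coefficients depend only on the system matrices. Consequently,
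\begin{equation}\label{eq:mu}
\mu_t:=(\Pi\varepsilon_{t+1},\iota_t)=\Delta_{t+1}e_t,\qquad\sup\nolimits_t\|\mu_t\|_2<\infty.
\end{equation}
\end{lem}

\begin{proof}
It suffices to decompose $\Pi\tilde X_t$ in this way. This is immediate on a finite range of $t$, so let $T=\infty$ and $t\ge m:=\dim X_0$. The vector $(\tilde y_{t-m},\dots,\tilde y_{t-1})$ equals $\mathcal{O}\tilde X_{t-m}$ plus a short term. Also, $\Pi\tilde X_t$ equals $\Pi\cA^m\mathcal{O}^+\mathcal{O}\tilde X_{t-m}$ plus a short term. Substitute the first relation into the second.
\end{proof}

\subsection{Existence and characterization ($T\le\infty$)}

For $\sigma\in\{0,1\}$, $k\in[0,T)$ and a vector $x$, let $Eq_\sigma(k,x)$ denote the following deterministic equations in the unknown $y\in\ell_k$:
\begin{equation}\label{eq:Eq}
\begin{aligned}
y_t&=\cD_tX_t+\cE_tv_t+\sigma\hat\xi_t,& v_t&=\Gamma_t(y,\sigma\hat W),\\
X_{t+1}&=\cA_tX_t+\cB_tv_t+\cC_ty_t+\sigma\hat W_t,\quad& X_k&=x,\qquad t\in[k,T).
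\end{aligned}
\end{equation}
Here $\Gamma_t(y,W):=(\Gamma_t^i(y,w^i))_{i\in[1,N]}$. The equations used in \cite{AY2} are $Eq_1(k,x)$.\footnote{In the infinite-horizon formula for $G_n$, $n\ge1$, in \cite{AY2}, we read the exponent $n$ as $n-1$, in agreement with the finite-horizon formula there.} Define the closed subspaces
\[
\cV_k:=\{x:Eq_0(k,x)\text{ has a solution}\},\qquad\cN_k:=\{y\in\ell_k:y\text{ solves }Eq_0(k,0)\}.
\]
Choose linear maps $\Xi_k$ from the state space to $\ell_k$ such that $\Xi_kx$ solves $Eq_0(k,x)$ whenever $x\in\cV_k$. If $T=\infty$, then $\cV_k=\cV_0$, and $y=0$ solves $Eq_0(k,x)$ for $x\in\ker\Pi$. In that case we can and do take $\Xi_0=\Xi_0\Pi$ and let $\Xi_k$ be the time shift of $\Xi_0$. For both horizons,
\begin{equation}\label{eq:Xi}
|\Xi_kx|_\rho^2\lesssim\rho^k|\Pi x|^2.
\end{equation}
Our conditions are the following.
\begin{itemize}
\item[(C1)] $Eq_1(0,E[X_0])$ has a solution.
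\item[(C2)] $\varepsilon_k\in\cV_k$ almost surely, for every $k\in[1,T)$.
\end{itemize}
A \textit{free sequence} consists of $\cF_k$-measurable random elements $\eta_k\in\cN_k$, $k\in[1,T)$, with $\sum_kE[|\eta_k|_\rho^2]<\infty$ and $E[\eta_k|\cF_{k-1}]=0$. The zero sequence is one.

\begin{thm}\label{thm:main}
Let $T\in\mathbb{N}\cup\{\infty\}$.
\begin{itemize}
\item[(i)] Assume (C1) and (C2). Let $h^0$ solve $Eq_1(0,E[X_0])$, let $(\eta_k)$ be a free sequence, and put $h^k:=\Xi_k\varepsilon_k+\eta_k$ for $k\ge1$. Then
\begin{equation}\label{eq:sebeu}
u_t^i=F_t^ix_t^i+\Gamma_t^i(h^0,\hat w^i)+\sum_{k\in[1,t]}\Gamma_t^i(h^k,0),
\end{equation}
implemented through (\ref{eq:rec}), is a square-summable SEBEU. It generates
\begin{equation}\label{eq:yrep}
y_t=\sum_{k\in[0,t]}h_t^k+\iota_t.
\end{equation}
\item[(ii)] Assume that every $\beta^i>0$ and every $\xi_t$ has a Lebesgue density. Then a square-summable SEBEU exists if and only if (C1) and (C2) hold. Every such SEBEU generates almost surely the same play as one of those in (i). When one exists, the play is unique if and only if $\cN_k=\{0\}$ for all $k\in[0,T)$.
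\end{itemize}
\end{thm}

\begin{proof}
(i) The term $v_t$ in (\ref{eq:sebeu}) is $\cF_t$-measurable and square integrable, so Lemma~\ref{lem:info} applies. Let $1\le k\le t$. Since $h^j=\Delta_jh^j$ for every $j$, we have $\Delta_kv_t=\Gamma_t(h^k,0)$. Since $(W_t,\xi_t)$ is independent of $\cF_t$, applying $\Delta_k$ to (\ref{eq:vec}) gives
\begin{equation}\label{eq:rev}
\begin{aligned}
\Delta_ky_t&=\cD_t\Delta_kX_t+\cE_t\Delta_kv_t,\qquad\Delta_kX_k=\varepsilon_k,\\
\Delta_kX_{t+1}&=\cA_t\Delta_kX_t+\cB_t\Delta_kv_t+\cC_t\Delta_ky_t.
\end{aligned}
\end{equation}
By (C2), $h^k$ solves $Eq_0(k,\varepsilon_k)$ almost surely. It is therefore the output of the forward recursion (\ref{eq:rev}) with the same initial state and the same inputs $\Gamma_t(h^k,0)$. Hence $\Delta_ky_t=h_t^k$. Taking expectations in (\ref{eq:vec}) gives $E[y_t]=h_t^0$ in the same way. As $y_t$ is $\cF_{t+1}$-measurable, (\ref{eq:yrep}) follows.

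The terms of (\ref{eq:yrep}) are orthogonal. By (\ref{eq:mu}) and (\ref{eq:Xi}),
\[
E[|y|_\rho^2]=\sum_kE[|h^k|_\rho^2]+\sum_t\rho^tE[|\iota_t|^2]<\infty.
\]
Moreover, $E[y_s|Y_{t-1}]=\sum_{k\le t}h_s^k$ for $s\ge t$. Thus $v_t^i=\Gamma_t^i(E[y|Y_{t-1}],\hat w^i)$ almost surely. Both sides are functions of $Y_{t-1}$ alone, so the equality also holds in the subjective model. Lemma~\ref{lem:br} shows that each strategy is optimal.

(ii) Let $s$ be a square-summable SEBEU, and fix Borel versions of $v_t:=\Gamma_t(E[y|Y_{t-1}],\hat W)$. Put $\omega:=(X_0,W)$. Through $s^i$ and (\ref{eq:x}), the difference $u_t^i-F_t^ix_t^i-v_t^i$ is a Borel function of $(\omega,Y_{t-1})$, and it is the same function in the true and subjective models. By Lemma~\ref{lem:br}, it vanishes almost everywhere for the product of the laws of $\omega$ and $Y_{t-1}$.

In the true model, $y_k$ is the sum of $\xi_k$ and a Borel function of $(\omega,Y_{k-1})$. Hence $Y_{t-1}$ has a jointly measurable conditional density $f(Y|\omega)$, and a marginal density $f(Y)$. The true law of $(\omega,Y_{t-1})$ then has density $f(Y|\omega)/f(Y)$ with respect to the product law. So the difference vanishes almost surely in the true model too, and the play is that of (\ref{eq:form}).

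Lemma~\ref{lem:info} and (\ref{eq:rev}) now apply. Define $h^k:=(\Delta_ky_t)_{t\ge k}$. Orthogonality gives $\sum_kE[|h^k|_\rho^2]\le E[|y|_\rho^2]$. As $\Gamma_t$ is bounded and linear, the tower property gives $E[v_t]=\Gamma_t(h^0,\hat W)$ and $\Delta_kv_t=\Gamma_t(h^k,0)$ for $1\le k\le t$. Therefore $h^0$ solves $Eq_1(0,E[X_0])$, and $h^k$ solves $Eq_0(k,\varepsilon_k)$ almost surely. This proves (C1) and (C2). By (\ref{eq:mu}) and (\ref{eq:Xi}), $\eta_k:=h^k-\Xi_k\varepsilon_k$ is a free sequence, and (\ref{eq:sebeu}) holds.

Finally, $h^0$ and $(\eta_k)$ determine the play and are determined by it. If all $\cN_k$ vanish, they are unique. A nonzero element of $\cN_0$ can be added to $h^0$. For $k\ge1$, a nonzero element of $\cN_k$ multiplied by a coordinate of $\iota_{k-1}$ can serve as $\eta_k$. This product is nonzero because $\xi_{k-1}$ has a density.
\end{proof}

The assumptions of \cite[Theorems 3.1.2 and 3.2.3]{AY2} make $Eq_1(k,x)$ solvable for all $k$ and $x$. Then (C1) holds, and by subtraction each $\cV_k$ is the whole state space, so (C2) holds. Existence thus follows even if their uniqueness, stability, and bounded-moment hypotheses are deleted.

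The affine structure found in \cite{AY2} is retained. Let $\hat X_k:=E[X_k|Y_{k-1}]$. By (\ref{eq:vec}), $\varepsilon_k=\hat X_k-E[X_k|\cF_{k-1}]$ is affine in $(\hat X_k,\hat X_{k-1},v_{k-1})$. By induction, (\ref{eq:sebeu}) with $\eta=0$ is affine in $(x_t^i,\hat X_1,\dots,\hat X_t)$. Also, $(E[y_s|\cF_t])_{s\ge t}$ solves $Eq_1(t,\hat X_t)$. So if $\cN_t=\{0\}$, then $u_t^i$ is affine in $(x_t^i,\hat X_t)$ alone.

\subsection{Infinite-horizon case ($T=\infty$)}

Although (\ref{eq:Eq}) is now an infinite system, it can be analyzed by finite linear algebra. Let $z_t:=(\chi_t,y_t,v_t,n_t,\sigma_t)$, with $\chi_t\in\operatorname{range}\Pi$ and $n_t=(n_t^i)_{i\in[1,N]}$. Consider
\[
y_t=\cD\chi_t+\cE v_t+\sigma_t\hat\xi_0,\quad\chi_{t+1}=\Pi(\cA\chi_t+\cB v_t+\cC y_t+\sigma_t\hat W_0),\quad\sigma_{t+1}=\sigma_t,
\]
together with (\ref{eq:n})--(\ref{eq:Gamma}) for each DM, with $v_t^i$ in place of $\Gamma_t$ and $\sigma_t\hat w_0^i$ in place of $w_t$. Write these equations as $P_1z_{t+1}=P_0z_t$.

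By the Kronecker canonical form \cite[Chapter XII]{Gan}, invertible linear changes of the variables and equations split this system into blocks of four kinds:
\begin{itemize}
\item[(a)] $z_{t+1}=Jz_t$;
\item[(b)] $z_t=Jz_{t+1}$ with $J$ nilpotent;
\item[(c)] $z_{t+1}^{(j)}=z_t^{(j+1)}$ for $j\in[1,m]$, where $z_t\in\mathbb{R}^{m+1}$, $m\ge0$;
\item[(d)] $z_{t+1}^{(j+1)}=z_t^{(j)}$ for $j\in[0,m]$, where $z_t\in\mathbb{R}^m$ and $z^{(0)}=z^{(m+1)}=0$.
\end{itemize}
Let $\cZ$ be the sum of the spaces of the blocks (c) and of the spectral subspaces of the blocks (a) for eigenvalues of modulus below $\rho^{-1/2}$, expressed in the original variables.

\begin{prop}\label{prop:pencil}
$Eq_\sigma(0,x)$ is solvable if and only if some vector in $\cZ$ has first component $\Pi x$ and last component $\sigma$. We have $\cN_0\ne\{0\}$ if and only if some nonzero vector in $\cZ$ has both of these components zero. For some $\lambda<\rho^{-1/2}$, we can choose $\Xi_0$, and $h^0$ under (C1), so that
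\begin{equation}\label{eq:exp}
|h_t^0|\lesssim\lambda^t,\qquad|(\Xi_0x)_t|\lesssim\lambda^t|\Pi x|.
\end{equation}
\end{prop}

\begin{proof}
Let $y$ solve $Eq_\sigma(0,x)$. Then $n,v\in\ell_0$. By (\ref{eq:Eq}), $\mathcal{O}X_t$ is a fixed linear function of $\sigma$ and $(y_s,v_s)_{t\le s<t+\dim X_0}$. So $\chi:=\Pi X\in\ell_0$, and we obtain a solution $z\in\ell_0$. Conversely, let $z\in\ell_0$ be a solution with $\chi_0=\Pi x$ and $\sigma_0=\sigma$. For each DM, $(\beta\Phi')^jn_{t+j}\to0$ as $j\to\infty$, so $n_t$ is the series used in (\ref{eq:Gamma}). Since $\cD=\cD\Pi$ and $\Pi\cA=\Pi\cA\Pi$, the component $y$ solves $Eq_\sigma(0,x)$.

The blocks (b) and (d) have only the zero solution on $[0,\infty)$. In a block (c), every initial value starts a finitely supported solution, obtained by setting $z_{t+1}^{(m+1)}=0$. Hence $\cZ$ is the set of initial values of solutions in $\ell_0$. We also obtain a solution that is linear in $z_0\in\cZ$ with $|z_t|\lesssim\lambda^t|z_0|$. This proves the first and last claims.

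If $\chi_0=0$ and $\sigma=0$, then $y=0$ implies $z=0$. So a vector as in the second claim gives a nonzero element of $\cN_0$. Conversely, for a nonzero element of $\cN_0$, the first nonzero $z_t$ lies in $\cZ$ and has $\chi_t=0$ and $\sigma_t=0$.
\end{proof}

\subsection{Gaussian case}

Let all primitives be Gaussian. Starting from $\Sigma_0=\cov[X_0]$, put
\[
\Omega_t=\cD_t\Sigma_t\cD_t'+\cov[\xi_t],\qquad\Sigma_{t+1}=\cA_t(\Sigma_t-\Sigma_t\cD_t'\Omega_t^+\cD_t\Sigma_t)\cA_t'+\cov[W_t].
\]
By the Kalman filter, $\iota_t$ is linear in $\tilde Y_t$ with covariance $\Omega_t$, and $\varepsilon_{t+1}=(\cA_t\Sigma_t\cD_t'\Omega_t^++\cC_t)\iota_t$. Hence (C2) reads
\begin{equation}\label{eq:range}
\operatorname{range}(\cA_t\Sigma_t\cD_t'+\cC_t\Omega_t)\subset\cV_{t+1},\qquad t+1<T.
\end{equation}
This requires solvability in at most $n_y$ directions at each stage, whatever the number of DMs. Theorem~\ref{thm:main} with $\eta=0$ yields the following.

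\begin{cor}
Let the primitives be Gaussian, with every $\cov[\xi_t]\succ0$ and every $\beta^i>0$. A square-summable SEBEU exists if and only if (C1) and (\ref{eq:range}) hold. In that case, there is one that is affine in the observations.
\end{cor}

\subsection{Case of a passive environment}

Suppose that $y_t$ is a price that responds to the aggregate demand $q_t:=\sum_i\alpha_i(K_t^iu_t^i+L_t^ix_t^i)$, where $\alpha_i\ge0$. That is, the sums in (\ref{eq:x0}) and (\ref{eq:y}) equal $B_t^0q_t$ and $E_t^0q_t$ for some matrices $B_t^0,E_t^0$. Let $\mathcal{P}$ be the map $q\mapsto y$ with zero initial state and no noise. In the spirit of the monotonicity method of \cite{LL}, a sign condition on $\mathcal{P}$ can replace weak coupling. It holds, for example, if $y_t=E^0q_t+\xi_t$ with $E^0\succeq0$ of any size.

\begin{cor}\label{cor:passive}
In this setting, let $C_t^i=0$ and $\beta^i=\beta>0$ for all $i$ and $t$. If $T=\infty$, let $A^0$ be stable and $\rho=\beta$. Assume that $\sum_t\beta^tq_t'(\mathcal{P}q)_t\ge0$ for all $q\in\ell_0$. Then every $Eq_\sigma(k,x)$ has a unique solution. Hence a square-summable SEBEU exists, and its play is unique if every $\xi_t$ has a density.
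\end{cor}

\begin{proof}
Give $\ell_k$ the inner product $\sum_t\beta^tq_t'y_t$. Let $U_i$ be the bounded map from $v^i$ to $K^iu^i+L^ix^i$ when $x_k^i=0$ and $w^i=0$. Identity (\ref{eq:id}) of the Appendix, with $\pi=(0,0,y)$, gives $\Gamma^i(y,0)=-(S^i)^{-1}U_i^*y$. So $Eq_\sigma(k,x)$ has the form $(I+\mathcal{P}H)y=y^\circ$, where $y^\circ\in\ell_k$ and $H:=\sum_i\alpha_iU_i(S^i)^{-1}U_i^*\succeq0$. The operator $I+H^{1/2}\mathcal{P}H^{1/2}$ is bounded and coercive, hence invertible. Therefore $I+\mathcal{P}H$ is invertible.
\end{proof}

\subsection{Case of many DMs of finitely many types}

Fix a game as above, called the base game. A \textit{splitting} replaces each DM$^i$ by finitely many copies, with positive weights that sum to one. Each copy has the dynamics, cost, and distribution of $(x_0^i,w^i)$ of DM$^i$. Its matrices in (\ref{eq:x0})--(\ref{eq:y}) are those of DM$^i$ multiplied by its weight. The usual mean field scaling is the case of one type and equal weights.

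If all copies of DM$^i$ use (\ref{eq:form}) with the same $v^i$, their weighted averages obey (\ref{eq:vec}) with averaged primitives. We call this the \textit{averaged game}. Its equations (\ref{eq:Eq}) do not depend on the splitting.

\begin{assum}\label{as:nash}\mbox{}
\begin{itemize}
\item[(i)] Every $\beta^i>0$, and $A^0$ is stable if $T=\infty$.
\item[(ii)] The initial states and disturbances of the copies and of the environment are mutually independent. Each such vector $\omega$ satisfies $E[\exp(|\omega-E[\omega]|^2/\kappa^2)]\le2$ for a fixed $\kappa$. Each $\xi_t$ is Gaussian with $\cov[\xi_t]\succ0$.
\item[(iii)] The averaged game satisfies (C1) and (C2).
\end{itemize}
\end{assum}

Item (iii) holds for every splitting under the solvability assumptions of \cite{AY2}, or under those of Corollary~\ref{cor:passive}.

Fix $h^0$ and $\Xi_k$ independently of the splitting, satisfying (\ref{eq:exp}) if $T=\infty$. Let $s$ be the joint strategy in which every copy applies (\ref{eq:sebeu}) to its own state, with $\eta=0$ and the innovations of the averaged game. We use the continuous versions of the conditional expectations given by the next lemma. All copies of a DM have the same optimal response (\ref{eq:br}), so $s$ is an SEBEU.

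The filter inside $s$ need not be Lipschitz. The following substitute is proved in Appendix~\ref{ap:filter}. From here on, implied constants do not depend on the splitting.

\begin{lem}\label{lem:filter}
Let Assumption~\ref{as:nash}(ii) hold. For each $k$ there is a function $g_k\ge1$, with $\|g_k(\tilde Y_{k-1})\|_p\lesssim\sqrt{1+k}$ for each fixed $p<\infty$, that has the following property. For every centered primitive $\omega$ of the averaged game, a version of $m(Y):=E[\omega|\tilde Y_{k-1}=Y]$ satisfies
\begin{equation}\label{eq:filter}
|m(Y+Z)-m(Y)|\lesssim\min\big\{g_k(Y)^2|Z|,\ \tau|Z|+g_k(Y)^3/\tau\big\}
\end{equation}
for all $Y,Z$ and $\tau\ge1$. The same holds for the system in which the contribution of one copy to the centered primitives is deleted.
\end{lem}

\begin{thm}\label{thm:nash}
Let $T\in\mathbb{N}\cup\{\infty\}$. There are $\alpha_0>0$ and $c_0<\infty$, independent of the splitting, such that under Assumption~\ref{as:nash} every copy $j$ of weight $\alpha\le\alpha_0$ satisfies
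\[
\bar J^j(s^j,s^{-j})\le\bar J^j(\tilde s^j,s^{-j})+c_0\alpha^2\qquad\text{for all pure strategies }\tilde s^j.
\]
In particular, with $n$ equally weighted copies of each type, $s$ is an $O(n^{-2})$-Nash equilibrium as $n\to\infty$.
\end{thm}

\begin{proof}
Omit the indices of the copy and of its type. Take $\gamma=\beta$ in (\ref{eq:norm}), and write $\|z\|:=\|z\|_{2,0}$ and $[z]_n:=(\sum_{t\le n}\beta^t|z_t|^2)^{1/2}$. A causal $\beta$-stable kernel is bounded for $[\cdot]_n$, uniformly in $n$.

Let $\pi^*=(x^*,u^*,y^*)$ be the trajectory of the copy under $s$, and let $v^*:=u^*-Fx^*$. By (\ref{eq:sebeu}), (\ref{eq:yrep}) and (\ref{eq:exp}), there are causal $\beta$-stable kernels $\Theta,\Psi$ such that
\begin{equation}\label{eq:ker}
y_t^*=h_t^0+\sum_{k\le t}\Theta_{t,k}\mu_k(\tilde Y_k),\qquad v_t^*=\Gamma_t(h^0,\hat w)+\sum_{k<t}\Psi_{t,k}\mu_k(\tilde Y_k).
\end{equation}
With $y_t^*$ computed by (\ref{eq:rec}), these identities hold at every value of $\tilde Y_t$, because both sides are continuous and $\tilde Y_t$ has full support. Since $\|\mu_t\|_4\lesssim1$ by (\ref{eq:mu}), we have $\|(\pi^*,v^*)\|_{4,1}\lesssim1$.

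\textit{Step 1: the reaction of the other DMs.}
Let $\pi=(x,u,y)$ be the trajectory under $\tilde s^j$, with the same primitives. Let $v_t$ be the term that $s^j$ prescribes at the actual history $Y_{t-1}$, and put $a_t:=u_t-F_tx_t-v_t$. The averages obey (\ref{eq:vec}) with $\alpha a_t$ added to the input of this type. Hence the DMs who run (\ref{eq:rec}) recover $\tilde y_t+d_t$ in place of $\tilde y_t$, where $d$ is the response of the system $(\cA,\cB,\cD,\cE)$ to that added input. Only the diagonal blocks $\Phi$ and $A^0$ of $\cA$ are excited, so $d$ is the image of $\alpha a$ under a causal $\beta$-stable kernel. By induction, $a_t$ is measurable with respect to $\cG_t:=\cF_t\vee\sigma(x_0,(w_k)_{k<t})$.

It follows that $(y,v)$ is given by (\ref{eq:ker}) evaluated at $\tilde y+d$. Let $\delta\mu$ be the resulting change in $\mu$. By linearity of (\ref{eq:x}),
\[
\pi=\pi^*+\pi^a+r,
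\]
where $\pi^a$ is defined in Appendix~\ref{ap:br}, and $(r,v-v^*)$ is the image of $\delta\mu$ under a causal $\beta$-stable kernel. Put $G_t:=g_{t+1}(\tilde Y_t)+g_t(\tilde Y_{t-1})$ and $Z_t:=\sum_{k\le t}|d_k|$. Lemmas~\ref{lem:short} and \ref{lem:filter} give
\[
|\delta\mu_t|\lesssim\min\{G_t^2Z_t,\ \tau Z_t+G_t^3/\tau\}.
\]
By H\"older's inequality, $\|\delta\mu_t\|_{4/3}\lesssim(1+t)\|Z_t\|_2$. The variable $V:=(\sum_t\beta^tG_t^6)^{1/2}$ satisfies $\|V\|_2\lesssim1$. Therefore
\begin{equation}\label{eq:r}
\|r\|_{4/3,-1}\lesssim\alpha\|a\|,\qquad[(r,v-v^*)]_n\lesssim\tau\alpha[a]_n+V/\tau\quad(\tau\ge1).
\end{equation}

\textit{Step 2: reduction to $\|a\|<\infty$.}
Take $\tau=1$ and $\bar V:=V+[(v^*,y^*)]_\infty\in L^2$. Then $[a]_n\lesssim[(x,u)]_n+\alpha[a]_n+\bar V$. If $\alpha_0$ is small, this gives
\[
[a]_n\lesssim[(x,u)]_n+\bar V,\qquad[y]_n\lesssim\alpha[(x,u)]_n+\bar V.
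\]
The stage cost is at least $c_1|(x_t,u_t)|^2-c_2|y_t|^2$ for some $c_1,c_2>0$. So, for small $\alpha_0$, the partial sums of (\ref{eq:cost}) are at least $\frac12c_1[(x,u)]_n^2$ minus a multiple of $\bar V^2$. They converge if $[(x,u)]_\infty<\infty$, and they tend to $+\infty$ otherwise. Thus the true cost is well defined, and it is $+\infty$ unless $\|(x,u)\|<\infty$. We may assume that $\|a\|<\infty$.

\textit{Step 3: the value of private information.}
We claim that
\begin{equation}\label{eq:private}
\big\|\big(E[v_t^*-\Gamma_t(y^*,w)|\cG_t]\big)_t\big\|\lesssim\alpha.
\end{equation}
Let $\cH_k:=\cF_k\vee\sigma(x_0,w)$. Split a centered primitive as $\omega=\omega^-+\alpha\omega^\circ$, and the observation as $\tilde y=\tilde y^-+d^\circ$, where the second terms are the contributions of this copy. As in Step 1, $d^\circ$ is the image of $\alpha$ times the centered $(x_0,w)$ under a $\beta$-stable kernel, so $\|d^\circ\|_{4,1}\lesssim\alpha$. By independence,
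\[
E[\omega|\cH_k]=m^-(\tilde Y_{k-1}^-)+\alpha\omega^\circ,\qquad m^-(Y):=E[\omega^-|\tilde Y_{k-1}^-=Y].
\]
The best $\cF_k$-measurable approximation of this vector in $L^2$ is $E[\omega|\cF_k]$, and $m^-(\tilde Y_{k-1})$ is a competitor. Hence Lemma~\ref{lem:filter} gives
\[
\|E[\omega|\cH_k]-E[\omega|\cF_k]\|_2\lesssim\alpha+(1+k)\sum_{l<k}\|d_l^\circ\|_4.
\]
Let $b_k:=\|E[\mu_k|\cH_k]\|_2$. Since $\mu_k=\Delta_{k+1}e_k$, the tower property yields
\[
b_k\le\sum_{l\in\{k,k+1\}}\|E[e_k|\cH_l]-E[e_k|\cF_l]\|_2.
\]
As $(e_k)$ is short, we conclude that $\|b\|\lesssim\alpha$.

Now $v_t^*-\Gamma_t(y^*,w)=-\Gamma_t(y^*-E[y^*|\cF_t],w-\hat w)$. For $l\ge t$, the vector $w_l$ is independent of $\cG_t$, and $y_l^*-E[y_l^*|\cF_t]=\sum_{k\in[t,l]}\Theta_{l,k}\mu_k$. For $k\ge t$, we have $\cG_t\subset\cH_k$, so $\|E[\mu_k|\cG_t]\|_2\le b_k$. The stability of $\Gamma$ and $\Theta$ proves (\ref{eq:private}).

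\textit{Step 4: comparison of the costs.}
By (\ref{eq:id}) and (\ref{eq:private}), $E[\cQ(\pi^*+\pi^a)-\cQ(\pi^*)]$ equals $E[\sum_t\beta^t|a_t|_{S_t}^2]$ up to an error $\lesssim\alpha\|a\|$. Since $\cQ$ is a quadratic form and $\|\pi^a\|\lesssim\|a\|$,
\[
E\big[|\cQ(\pi)-\cQ(\pi^*+\pi^a)|\big]\lesssim\|\pi^*\|_{4,1}\|r\|_{4/3,-1}+\|a\|\|r\|+\|r\|^2.
\]
Apply Young's inequality to $\|a\|\|r\|$, and then (\ref{eq:r}). For some $c_3,c_4>0$ and all $\tau\ge1$,
\[
E[\cQ(\pi)-\cQ(\pi^*)]\ge c_3\|a\|^2-c_4\big(\alpha\|a\|+\tau^2\alpha^2\|a\|^2+\tau^{-2}\big).
\]
Decrease $\alpha_0$ so that $c_4\alpha_0^2\le c_3/2$, and take $\tau=\alpha_0/\alpha$. Minimizing over $\|a\|$ bounds the right side below by $-\big(c_4^2/(2c_3)+c_4/\alpha_0^2\big)\alpha^2$.
\end{proof}

\section{Examples}

\subsection{A two-stage game}\label{ss:ex1}

Let $T=2$ and $\beta^i=1$. There are $N\ge2$ identical DMs whose states are identically zero. Their stage costs are $(u_0^i)^2$ and $(u_1^i)^2+2y_1u_1^i$. The state of the environment is a pair $(\theta,\phi)$ that does not change in time, and
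\[
y_0=\theta+\frac1N\sum_iu_0^i+\xi_0,\qquad y_1=\phi+\frac cN\sum_iu_1^i+\xi_1,
\]
where $\theta,\xi_0,\xi_1$ are standard normal. The optimal response is $u_0^i=0$, $u_1^i=-E[y_1|y_0]$, and $Eq_0(1,\cdot)$ reads $(1+c)y_1=\phi$.

\textit{(a) Existence is not determined by means and covariances.}
Let $c=-1$. Conditions (C1) and (C2) say that $E[\phi|\theta+\xi_0]=0$. If $\phi=\theta^2-1$, this conditional expectation is $(\theta+\xi_0)^2/4-1/2$, and no square-summable SEBEU exists. If $(\theta,\phi)$ is instead Gaussian with the same mean and covariance, then $\phi$ is independent of $\theta$. In that case $u_0^i=0$, $u_1^i=f(y_0)$ is an SEBEU whenever $f(y_0)$ is square integrable.

\textit{(b) The rate in Theorem~\ref{thm:nash} is optimal.}
Let $c=1$ and $\phi=-2$. At the SEBEU, $u_1^i=1$. Playing $1+a$ instead changes the true cost by $(1+2/N)a^2+2a/N$. The minimum of this expression is $-1/(N(N+2))$.

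\textit{(c) The tail exponent $2$ cannot be lowered.}
Let $c=1$ and $0<p<2$. Take $\phi=|\theta|^{1+\delta}$, where $\delta>0$ and $p(1+\delta)<2$. The hypotheses of \cite[Theorem 3.1.2]{AY2} hold, and every primitive $\omega$ has $E[\exp(|\omega|^p)]<\infty$. Up to a Lebesgue null set of values of $y_0$, the only square-summable SEBEU is
\[
u_0^i=0,\qquad u_1^i=-\tfrac12f(y_0),\qquad f(y):=E[\phi|\theta+\xi_0=y]\ge|y/2|^{1+\delta},
\]
where the inequality is Jensen's. Let one DM play $u_0=Nb$ and $u_1=b$, with $b>0$. Then $y_0=\theta+\xi_0+b$, and $E[f(y_0)]\ge(b/2)^{1+\delta}$. His true cost is at most
\[
(N^2+1+2/N)b^2+2bE[\phi]-(1-1/N)\,b\,(b/2)^{1+\delta},
\]
which tends to $-\infty$ as $b\to\infty$. So the SEBEU is not an $\epsilon$-Nash equilibrium for any $\epsilon<\infty$ and any $N\ge2$.

\subsection{An infinite-horizon game}

Take one DM with $\beta>0$, $x_{t+1}=u_t+w_t$, and stage cost $x_t^2+u_t^2+2y_tx_t$. Let $y_t=x_t^0+cu_t+\xi_t$ and $x_{t+1}^0=\frac12x_t^0+w_t^0$. Then $F=0$ and $\Gamma_t(y,w)=-\beta(w_t+y_{t+1})/(1+\beta)$. Equations (\ref{eq:Eq}) become
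\[
y_t=py_{t+1}+b_t,\qquad p:=-c\beta/(1+\beta),
\]
where $b_t$ is bounded, and decays geometrically if $\sigma=0$.

For $|p|>1$, every initial value of $y$ gives a bounded solution, which decays geometrically if $\sigma=0$. Thus $\cV_k$ is the whole space and $\dim\cN_k=1$, so \cite[Assumption 3.2.2]{AY2} fails. Nevertheless, Theorem~\ref{thm:main} with $\eta=0$ gives an SEBEU for every square-integrable initial state. By (\ref{eq:mu}) and (\ref{eq:yrep}), it satisfies $\sup_tE[|y_t|^2]<\infty$. Hence unique solvability is not necessary even for this stronger conclusion, contrary to the remark after \cite[Theorem 3.2.3]{AY2}.

\subsection{A game without observation noise}

The density hypothesis cannot be omitted from Theorem~\ref{thm:main}(ii). Take one DM with the costs of Section~\ref{ss:ex1}, apart from a state cost that he cannot influence. Let $x_0^1$ be standard normal, $y_0=x_0^1$ and $y_1=1-u_1$. Condition (C1) requires $y_1=1+y_1$, so it fails. Now let the DM play $u_0=0$, followed by $u_1=0$ if $y_0=x_0^1$ and by $u_1=-1$ otherwise. This generates $y_1=1$. In the subjective model $y_0\ne x_0^1$ almost surely, so the strategy is optimal there and is an SEBEU.

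\section{Conclusion}

A linear quadratic game has an SEBEU in pure strategies as soon as its forecast equations can be solved from the mean initial state and along the innovations of the state estimate. With positive discount factors and observation noise having a density, this criterion is exact among square-summable equilibria, and all of them arise from one formula. Under Assumption~\ref{as:nash}, the gain of a small player from deviating at the constructed SEBEU is at most quadratic in his weight, whereas heavier tails can make it infinite. We have not determined the size of this gain for non-Gaussian observation noise or for an unbounded number of types.

\appendix
\section{}

\subsection{Optimal response}\label{ap:br}

We omit the superscript $i$ and regard (\ref{eq:cost}) as a quadratic form $\cQ(\pi)$ in the trajectory $\pi=(x,u,y)$. For a sequence $a$, let $p_0=0$, $p_{t+1}=\Phi_tp_t+B_ta_t$, and $\pi^a:=(p,Fp+a,0)$.

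Let $\pi$ satisfy (\ref{eq:x}) with disturbance $w$, and put $v:=u-Fx$. Assume that $\pi$, $w$ and $a$ are square summable with weights $\beta^t$. We claim that
\begin{equation}\label{eq:id}
\cQ(\pi+\pi^a)=\cQ(\pi)+\sum_t\beta^t\Big(|a_t|_{S_t}^2+2a_t'S_t\big(v_t-\Gamma_t(y,w)\big)\Big).
\end{equation}
Put $\lambda_t:=M_tx_t+n_t$. From (\ref{eq:x}), (\ref{eq:n}), (\ref{eq:Gamma}) and $R_tF_t+\beta B_t'M_{t+1}\Phi_t=0$, we get
\begin{align*}
\lambda_t-\beta\Phi_t'\lambda_{t+1}&=Q_tx_t+F_t'R_tu_t+(K_tF_t+L_t)'y_t,\\
S_t\big(v_t-\Gamma_t(y,w)\big)-\beta B_t'\lambda_{t+1}&=R_tu_t+K_t'y_t.
\end{align*}
The right sides are the coefficients of $p_t$ and $a_t$ in stage $t$ of the symmetric bilinear form $\cQ(\pi,\pi^a)$. That stage therefore equals
\[
p_t'\lambda_t-\beta p_{t+1}'\lambda_{t+1}+a_t'S_t\big(v_t-\Gamma_t(y,w)\big).
\]
Sum with weights $\beta^t$. The boundary term cancels the terminal term if $T<\infty$, and it tends to zero if $T=\infty$. So $\cQ(\pi,\pi^a)=\sum_t\beta^ta_t'S_t(v_t-\Gamma_t(y,w))$. Taking $\pi=\pi^a$ gives $\cQ(\pi^a)=\sum_t\beta^t|a_t|_{S_t}^2$, and (\ref{eq:id}) follows.

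\begin{proof}[Proof of Lemma~\ref{lem:br}]
Let $\pi$ be the trajectory of (\ref{eq:br}) in the subjective model. The stability of $\Gamma$ and $\sqrt\beta\,\Phi$ gives $E[\sum_t\beta^t|\pi_t|^2]<\infty$. The stage cost is at least $c_1|(x_t,u_t)|^2-c_2|y_t|^2$ with $c_1>0$, so any strategy without this property has cost $+\infty$.

Any other strategy has a trajectory $\pi+\pi^a$, where $E[\sum_t\beta^t|a_t|^2]<\infty$ and $a_t$ is a function of $(x_0,(w_k)_{k<t},Y_{t-1})$. By independence, $v_t$ is the conditional expectation of $\Gamma_t(y,w)$ given these variables. Hence (\ref{eq:id}) shows that the excess cost is $E[\sum_t\beta^t|a_t|_{S_t}^2]$. Both claims follow.
\end{proof}

\subsection{Sensitivity of the filter}\label{ap:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The case $k=0$ is trivial with $g_0=1$. By convexity, there is $\kappa_1\lesssim1$ such that $E[\exp(|\omega|^2/\kappa_1^2)]\le2$ for every centered primitive $\omega$ of the averaged game. This remains true when one copy is deleted, so the argument below covers both systems.

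After rescaling the observations, we may assume that $\cov[\xi_t]=I$. Then $\tilde Y_{k-1}=U+\nu$, where $\nu$ is the standard normal vector of centered observation noises and $U$ is a function of $(X_0,W)$. Define
\[
\Lambda(Y):=-\log E[e^{-|Y-U|^2/2}]\ge0,\qquad g(Y):=g_k(Y):=\sqrt{2\Lambda(Y)+2}.
\]
Conditional expectation given $\tilde Y_{k-1}=Y$, denoted by $E_Y$, reweights the law of $(X_0,W)$ by $e^{\Lambda(Y)-|Y-U|^2/2}$ and sets $\nu=Y-U$. Thus $E_Y[e^{|\nu|^2/2}]=e^\Lambda$. If $\omega$ is the centered $X_0$ or $W_t$, then $E_Y[e^{|\omega|^2/\kappa_1^2}]\le2e^\Lambda$. Jensen's inequality gives
\[
E_Y[|\nu|^2]\le2\Lambda\le g^2,\qquad E_Y[|\omega|^2]\le\kappa_1^2g^2.
\]
The first bound is the Gaussian mixture inequality of \cite[Lemma A.1]{JZ} and \cite[Lemma F.1]{SG}.

The Gaussian kernel has bounded derivatives, so we may differentiate under the expectation. This gives $\nabla\Lambda=E_Y[\nu]$, so $g$ is $1$-Lipschitz. It also gives $\nabla m=-\cov_Y[\omega,\nu]$ for $\omega$ as above. If $\omega$ is a block of $\nu$, the same formula holds with a coordinate projection added. If $\omega$ is a later observation noise, then $m=0$. In all cases $|m|\lesssim g$ and $|\nabla m|\lesssim g^2$. With $g=g(Y)$, it follows that
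\[
|m(Y+Z)-m(Y)|\lesssim\min\{g+|Z|,\ (g+|Z|)^2|Z|\}.
\]
If $|Z|\ge g$, this is $\lesssim|Z|$. Otherwise it is $\lesssim\min\{g,g^2|Z|\}$, and
\[
\min\{g,g^2|Z|\}\le(g^3|Z|)^{1/2}\le\tau|Z|+g^3/\tau.
\]
This proves (\ref{eq:filter}).

It remains to bound the moments of $g$ without assuming that $\cA$ is stable. By Lemma~\ref{lem:short}, there are linear maps $l_t$ such that the sequence $\bar e_t:=\tilde y_t-l_t(\tilde Y_{t-1})$ is short. The function
\[
(2\pi)^{-kn_y/2}\exp\Big(-\tfrac12\sum_{t<k}|y_t-l_t(Y_{t-1})|^2\Big)
\]
is a probability density, while the true density of $\tilde Y_{k-1}$ is $(2\pi)^{-kn_y/2}e^{-\Lambda}$. Their ratio has mean one under the true law:
\[
E\Big[\exp\Big(\Lambda(\tilde Y_{k-1})-\tfrac12\sum_{t<k}|\bar e_t|^2\Big)\Big]=1.
\]
By Markov's inequality, the exponent exceeds $b>0$ with probability at most $e^{-b}$. Since $\Lambda\ge0$ and $\|\bar e_t\|_{2p}\lesssim1$, we obtain $\|\Lambda(\tilde Y_{k-1})\|_p\lesssim1+k$ for each fixed $p$. This is the required bound on $g_k$.
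\end{proof}

\end{document}
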